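# A Short Proof That Max-Trans-Forest Is NP-hard

Claude

*Autonomous unpublished manuscript*

Entailment graphs can be learned by searching for a transitive, forest-reducible graph of maximum weight, a problem known as Max-Trans-Forest. Berant, Alon, Dagan, and Goldberger (2015) proved it NP-hard by two successive reductions starting from Exact Cover by 3-sets. We give a direct reduction from Independent Set that adds one node to the input graph and uses only the weights −1, 0, and 1. The reduction preserves the optimal value. Combined with the known inapproximability of Independent Set, it therefore also shows that, unless P = NP, Max-Trans-Forest on $N$ nodes with these weights has no polynomial-time $N^{1-\varepsilon}$-approximation for any fixed $0<\varepsilon<1$.

## 1. Introduction

A system that reads *Maria bought a bicycle* should be able to conclude that *Maria acquired a bicycle*. Knowledge of this kind can be stored in an **entailment graph**, whose nodes are predicates and whose edges are rules such as *X buy Y* ⇒ *X acquire Y*. Berant et al. (2012) proposed learning such graphs under two constraints. The graph must be transitive, and it must become a forest once equivalent predicates are merged and redundant edges are dropped. Finding the highest-scoring graph of this form is the problem **Max-Trans-Forest**. Its NP-hardness is the main theorem of Berant et al. (2015), and is a reason for the use of heuristic inference.

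In this article we give a simpler proof of that theorem. The idea is that in a forest, the ancestors of a node lie on one path. Given an undirected graph, we add a node $a$, award one point for each node that $a$ entails, and charge one point for each entailment between two nodes that are adjacent in the input. Any two nodes entailed by $a$ must be related to each other, so the best that $a$ can do is to entail a largest independent set.

Section 2 reviews earlier work. Section 3 contains the proof, whose only outside ingredient is the NP-hardness of Independent Set, followed by a consequence for approximation. Section 4 concludes. The earlier proof also establishes the hardness of an auxiliary problem with positive weights, and Appendix A recovers that result by a separate short argument. The main proof does not use the appendix.

## 2. Background

We first describe the existing proof, and then related problems and the ideas we borrow.

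### 2.1 The Reduction from Exact Cover

The only earlier hardness proof for Max-Trans-Forest that we know of is that of Berant et al. (2015, Appendix A). They reduce Exact Cover by 3-sets to a subgraph problem, Max-Sub-FRG, and then reduce this problem to Max-Trans-Forest by giving missing edges weight $-\infty$. For an input with $m$ sets, their graph has four kinds of nodes and four kinds of edges, with weights $1$, $2$, and $4m$. To show soundness, they distinguish two cases according to whether a heavy edge survives transitive reduction, and in each case bound the weight lost from three families of edges. Our proof needs no intermediate problem, no large weights, and no case distinction.

For their Integer Linear Program (ILP), Berant et al. (2015, Section 3.2.1) state without proof a characterization of transitive forest-reducible graphs by triples of nodes. Proposition 1 below is one direction of their observation, and we prove it from the definitions.

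### 2.2 Related Problems

Without the forest constraint one obtains Max-Trans-Graph, also called the preordering problem. It is NP-hard (Wakabayashi 1998), but has a polynomial-time 4-approximation (Irmai, Moeller, and Andres 2025).

The devices we use are not new. An added node that attracts all others, together with negative weights on the edges of an Independent Set instance, was used by Bachrach et al. (2013) for partitioning a weighted undirected graph into clusters. Their reduction is the closest to ours. Obtaining an independent set by discarding one endpoint of each conflicting edge is the standard deletion argument (Alon and Spencer 2008, Chapter 3). For rooted trees, Qi and El-Kebir (2024) reduce Clique to the related problem of finding a consensus tree under the ancestor–descendant distance. (We describe these two reductions from memory, and no proof below depends on them.) Our contribution is to observe that the forest constraint makes the one-node construction work for Max-Trans-Forest.

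## 3. Max-Trans-Forest Is NP-hard

### 3.1 Forest-Reducible Graphs

All graphs are finite and have no loops. A directed graph $\mathcal G=(V,E)$ is **transitive** if $(i,j),(j,k)\in E$ and $i\ne k$ imply $(i,k)\in E$. For an edge $(i,j)$, we call $i$ its **tail** and $j$ an **out-neighbor** of $i$.

The **reduced graph** of $\mathcal G$ is formed in two steps. First, each strongly connected component is contracted to a node, which gives an acyclic graph. Second, we take the transitive reduction, removing each edge $(c,d)$ for which there is a longer path from $c$ to $d$. Both steps preserve reachability: $i$ reaches $j$ in $\mathcal G$ exactly when the component of $i$ reaches the component of $j$ in the reduced graph. Here every node is considered to reach itself.

The graph $\mathcal G$ is a **forest-reducible graph** (FRG) if every node of its reduced graph has at most one outgoing edge. This is the orientation used in the body of Berant et al. (2015). Their appendix reverses all edges, which gives an equivalent problem.

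**Max-Trans-Forest:** The input is a node set $V$ with a weight $w_{ij}$ for each ordered pair of distinct nodes. The task is to find a transitive FRG $(V,E)$ maximizing $w(E)=\sum_{(i,j)\in E}w_{ij}$. The decision version asks whether the maximum is at least a given integer.

**Proposition 1**
In a transitive FRG, any two distinct out-neighbors of a node are joined by an edge in at least one direction.

**Proof** Let $j$ and $k$ be distinct out-neighbors of $i$. No node of the reduced graph has two outgoing edges, so all components reachable from the component of $i$ lie on one directed path. These include the components of $j$ and $k$, which may coincide. Hence one of $j,k$ reaches the other in $\mathcal G$, and transitivity gives an edge between them. ■

### 3.2 The Reduction

A set of nodes in an undirected graph $H$ is **independent** if no two of them are adjacent. Let $\alpha(H)$ be the largest size of such a set. Given $H$ and $k$, it is NP-hard to decide whether $\alpha(H)\ge k$ (Garey and Johnson 1979).

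**Theorem 1**
The decision version of Max-Trans-Forest is NP-hard, even when all weights belong to $\{-1,0,1\}$.

**Proof** Given an undirected graph $H=(U,F)$, let $V=U\cup\{a\}$, where $a$ is a new node, and set

$$
w_{ij}=\begin{cases}
\phantom{-}1 & \text{if } i=a,\\
-1 & \text{if } \{i,j\}\in F,\\
\phantom{-}0 & \text{otherwise.}
\end{cases}\tag{1}
$$

This takes polynomial time. We show that $\alpha(H)\ge k$ if and only if some transitive FRG on $V$ has weight at least $k$.

⇒: Let $\{u_1,\dots,u_k\}$ be independent. In the list $a,u_1,\dots,u_k$, draw an edge from each node to every later node, and leave the rest of $V$ isolated. This graph is transitive, and its reduced graph is a directed path together with isolated nodes. The $k$ edges leaving $a$ have weight 1 and all its other edges have weight 0.

⇐: Let $(V,E)$ be a transitive FRG with $w(E)\ge k$. Let $S\subseteq U$ be the set of out-neighbors of $a$, and let $q$ be the number of edges of weight $-1$ in $E$, so that $w(E)=|S|-q$. Remove from $S$ every node that is the tail of one of these $q$ edges. At least $w(E)\ge k$ nodes remain, and they are independent in $H$. Indeed, any two of them are joined by an edge of $E$ by Proposition 1. If they were adjacent in $H$, that edge would have weight $-1$, and its tail would have been removed. ■

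### 3.3 Hardness of Approximation

The proof shows that instance (1) has optimum exactly $\alpha(H)$, and it efficiently turns any solution $E$ into an independent set of size at least $w(E)$. We can therefore apply a theorem of Zuckerman (2007): unless P = NP, for no fixed $0<\delta<1$ can a polynomial-time algorithm find an independent set of size at least $\alpha(H)/n^{1-\delta}$ in every $n$-node graph $H$. (The theorem is stated there for cliques, which is equivalent by complementing the graph.)

**Corollary 1**
Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm for Max-Trans-Forest with weights in $\{-1,0,1\}$ always returns a solution whose weight is at least the optimum divided by $|V|^{1-\varepsilon}$.

**Proof** Applied to instance (1) with $|U|=n$, such an algorithm would yield an independent set of size at least $\alpha(H)/(n+1)^{1-\varepsilon}$. This is at least $\alpha(H)/n^{1-\varepsilon/2}$ once $n$ exceeds a constant depending on $\varepsilon$, and smaller graphs can be solved exhaustively. Zuckerman's theorem with $\delta=\varepsilon/2$ then gives P = NP. ■

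## 4. Conclusions

We have shown that Max-Trans-Forest expresses Independent Set with one extra node and weights in $\{-1,0,1\}$. This gives a short proof of the theorem of Berant et al. (2015), and shows that the problem is hard even when all positive-weight pairs have the same tail.

The reduction also separates the two learning problems. Max-Trans-Graph has a polynomial-time constant-factor approximation for weights of arbitrary sign, whereas Max-Trans-Forest has none unless P = NP. This is a worst-case statement, and it is consistent with the good performance of tree-based heuristics on weights learned from text.

## Appendix A. Max-Sub-FRG Is NP-hard

The proof of Berant et al. (2015) also shows that the following problem is NP-hard, using acyclic graphs in which every directed path has at most two edges. We recover this result, under the same restriction and with all weights equal to 1.

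**Max-Sub-FRG:** The input is a directed graph $(V,A)$ with positive integer edge weights, and a positive integer $k$. The question is whether some $E\subseteq A$ of weight at least $k$ makes $(V,E)$ a transitive FRG.

**Theorem 2**
Max-Sub-FRG is NP-hard, even when all weights are 1 and the input is an acyclic graph in which every directed path has at most two edges.

**Proof** We reduce from satisfiability of formulas in conjunctive normal form, which is NP-hard (Garey and Johnson 1979). Given a formula with $n$ variables and $m$ clauses, create three layers of nodes: a node for each clause $c$, a node for each variable $v$, and two **value nodes** $v_0,v_1$ for each variable $v$. The set $A$ consists of:

1. the edges $(v,v_0)$ and $(v,v_1)$ for each variable $v$;
2. the edges $(c,v)$ and $(c,v_b)$ whenever setting $v=b$ makes a literal of $c$ true.

Every edge leads to a later layer, so the graph has the required form. Give each edge weight 1 and set $k=n+2m$.

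⇒: Take a satisfying assignment. For each variable $v$ with value $b$, keep $(v,v_b)$. For each clause $c$, choose one variable $v$ whose value $b$ satisfies $c$, and keep $(c,v)$ and $(c,v_b)$. This gives $n+2m$ edges. The only two-edge paths are the chosen paths $c\to v\to v_b$, so the subgraph is transitive. Transitive reduction removes the edges $(c,v_b)$ and leaves each node with at most one outgoing edge.

⇐: Let $E\subseteq A$ form a transitive FRG with at least $n+2m$ edges. No edge lies inside a layer, so by Proposition 1 a node has at most one out-neighbor in each layer. Thus in $E$, each clause has at most two outgoing edges, each variable has at most one, and value nodes have none. Since $|E|\ge n+2m$, all these bounds are attained.

Assign to each variable $v$ the unique value $b$ with $(v,v_b)\in E$. Each clause $c$ has as out-neighbors one variable $v$ and one value node. By Proposition 1 they are joined in $E$, so the value node is $v_b$, where $b$ is the value assigned to $v$. Since $(c,v_b)\in A$, the assignment satisfies $c$. ■
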